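\documentclass[11pt,a4paper,DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
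\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalar}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\allowdisplaybreaks

\begin{document}
\title{Two-sided growth estimates for stochastic exponentials of matrix-valued L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be the stochastic exponential of a L\'evy process in $\RR^{d\times d}$, and assume that its multiplicative jumps are invertible and have a finite logarithmic moment. We express $1+\EE\sup_{s\le t}(\log\norm{X_s}-\frac1d\log|\det X_s|)$ through the characteristic triplet, for all $t$ and up to a factor that depends only on $d$. In particular, a finite-dimensional variational formula gives, up to such a factor, the top Lyapunov exponent of every product of i.i.d.\ unimodular matrices with a logarithmic moment. No irreducibility or proximality is assumed. We deduce a comparison principle for symmetric processes, and the possible orders of the gap between the top and the mean exponent for semialgebraic families of linear equations with Brownian noise.
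\end{abstract}

\section{Introduction}

Consider a L\'evy process $L$ with values in $\RR^{d\times d}$ and triplet $(\Sigma_L,\gamma_L,\nu_L)$. Its \emph{stochastic exponential} $X$ solves
\[ dX_t=X_{t-}\,dL_t,\qquad X_0=\Id. \]
With $M(g)=\max\{\norm g,\norm{g^{-1}}\}$, we assume throughout that
\begin{equation}\label{eq:ass}
\det(\Id+x)\neq0\quad\nu_L\text{-a.e.}\qquad\text{and}\qquad \int_{M(\Id+x)>2}\log M(\Id+x)\,\nu_L(dx)<\infty.
\end{equation}
Then the growth rates $\lambda=\lim t^{-1}\log\norm{X_t}$ and $\lambda_{\det}=\lim t^{-1}\log|\det X_t|$ exist almost surely \cite{FK}.

Behme and Mentemeier \cite{BM} prove limit theorems for the norm and for the determinant under conditions on $L$. For the determinant they obtain a complete description: $\log|\det X|$ is a real L\'evy process with an explicit triplet. For the norm they observe that the known expressions for $\lambda$ require either a limit or the stationary law on the projective space. The part of the growth that the determinant does not explain is
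\[
\cG_L(t):=\EE\sup_{s\le t}\Big(\log\norm{X_s}-\frac1d\log|\det X_s|\Big),\qquad
\chi(L):=\lim_{t\to\infty}\frac{\cG_L(t)}t=\lambda-\frac{\lambda_{\det}}d.
\]
For an integrable real L\'evy process $\xi$, the corresponding quantity can be read off from the triplet up to universal factors:
\begin{equation}\label{eq:scalar}
\EE\sup_{s\le t}|\xi_s|\asymp\inf_{R>0}\Big\{R+t\Big(\frac{\sigma_\xi^2}R+\int\min\Big\{\frac{x^2}R,|x|\Big\}\nu_\xi(dx)+|\EE\xi_1|\Big)\Big\}.
\end{equation}
In this work we prove a matrix version of \eqref{eq:scalar}. It holds in every dimension and for every triplet satisfying \eqref{eq:ass}. Since compound Poisson processes are allowed, it also covers products of i.i.d.\ invertible matrices with a logarithmic moment.

The difficult half is the lower bound for $\cG_L$, which amounts to describing all processes that grow slowly. We attach to $X$ a convex function on the space of Euclidean norms. The sublevel sets of this function either single out an almost invariant norm, or exhibit a decomposition of $\RR^d$ that $X$ preserves up to exponentially small errors. In the second case we project $X$ onto the blocks and repeat.

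\subsection*{Related works}

Estimates of the type \eqref{eq:scalar} go back to Klass \cite{Klass}, Pruitt \cite{Pruitt} and Marcus and Rosi\'nski \cite{MR}. For matrices, Furstenberg's theorem \cite{Fur} gives an algebraic condition for $\chi>0$ but not the size of $\chi$. Quantitative lower bounds are often derived from the entropy or Fisher information of the stationary law, see \cite{Led,BBP} and the recent work of Drogin \cite{Drogin}. One-sided bounds of variational type appear in \cite{SFR}, and rapidly converging approximations for positive matrices in \cite{Pol,JM}. We know of no published two-sided estimate that is uniform over all distributions in arbitrary dimension.

Asymptotic results for special families show what such an estimate has to reproduce. For $d=2$ and a perturbation of size $\varepsilon$ one finds the orders $\varepsilon^2$ \cite{AM}, $\varepsilon^{2/3}$ \cite{PW} and $1/\log(1/\varepsilon)$ \cite{CGG}. Closest to our upper bound is the work of Liu and Viana \cite{LV}. Near a fixed compactly supported semisimple law with $\chi=0$, they bound $\chi$ by a negative power of the logarithm of the distance to that law. They use a decomposition into conformal blocks that are permuted by the matrices, and the same structures serve as models here.

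Comparison theorems for symmetric random walks are classical for return probabilities \cite{PSC}. The dependence of the speed on the jump rates is more delicate, see \cite{LW}.

Our proof borrows several ideas: the interpretation of Lyapunov exponents as a speed in a symmetric space \cite{Kai}, the radial isotropic position of a measure \cite{Tyler,Forster}, volume sampling \cite{DRVW}, John's method of contact points \cite{John}, and resolvent correctors \cite{KV}.

\subsection*{Main results and structure of the paper}

Section \ref{sec:prelim} introduces \emph{schemes}. A scheme $\fs$ is a chain of at most $d-1$ partitions of $\{1,\dots,d\}$, each with a length scale, and $R(\fs)$ is its largest scale. It determines a non-negative function $q_\fs$ and a vector-valued function $\theta_\fs$ of one matrix. With $\cA^h$ denoting the L\'evy--Khintchine functional of $|\det X|^{-1/d}X$ in the basis $h$, we set $\cC_L(h,\fs)=\cA^hq_\fs+|\cA^h\theta_\fs|$. Both $\cA^hq_\fs$ and $\cA^h\theta_\fs$ are linear in the triplet.

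Section \ref{sec:main} leads to Theorem \ref{thm:main}. It states that under \eqref{eq:ass}, with constants depending only on $d$,
\[
1+\cG_L(t)\asymp\inf_{h,\fs}\big\{R(\fs)+\log M(h)+t\,\cC_L(h,\fs)\big\},\qquad
\chi(L)\asymp\inf_{h,\fs}\cC_L(h,\fs).
\]
The constants come from a compactness argument and are not computed. Corollary \ref{cor:iid} is the version for products of random matrices.

Section \ref{sec:appl} contains two consequences whose statements do not involve schemes. By Theorem \ref{thm:comparison}, if the exponential of $L$ is symmetric and $L'$ is independent of $L$, then $\chi(L)\le C_d\,\chi(L+L')$. Theorem \ref{thm:smallnoise} concerns continuous $L$ whose coefficients depend semialgebraically on a small parameter $\varepsilon$. There, $\chi$ vanishes or has the order $\varepsilon^p$ or $\varepsilon^p/\log(1/\varepsilon)$ with $p$ rational. Two arguments needed only for symmetric processes are given in Appendix \ref{app}.

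\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\norm\cdot$ for the operator norm. The letters $c,C$ denote positive constants that depend only on $d$, and $a\asymp b$ means $cb\le a\le Cb$. For an invertible matrix $g$ and for $R\ge1$, $s\geq 0$ put
\[ S(g)=\tfrac12\log(gg^T),\qquad\ell(g)=|S(g)|,\qquad\psi_R(s)=\min\{s^2/R,\,s\}. \]
Then $\ell(gg')\le\ell(g)+\ell(g')$, $\ell(g^{-1})=\ell(g)$, $\ell(e^a)\le|a|$ and $\log M\le\ell\le\sqrt d\log M$. On the group $G=\{g:|\det g|=1\}$ we have $\ell(g)\asymp\log\norm g$.

By $\tau_T$ we denote an exponential time with mean $T$, independent of everything else.

\subsection{The generating functional}

The process $X$ is a left L\'evy process: its increments $X_{s,t}=X_s^{-1}X_t$ are independent and stationary. Every left L\'evy process in a closed matrix group is a stochastic exponential, see \cite{BM,Liao}. By the \emph{jumps} of $X$ we mean the matrices $\Id+\Delta L_t$, and we write $\nu$ for their intensity. For a Borel function $f$ that is $C^2$ near $\Id$ and $\nu$-integrable away from $\Id$, let
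\[
\cA f=f'(\Id)\gamma_L+\tfrac12\tr\big(\Sigma_Lf''(\Id)\big)+\int\big(f(\Id+x)-f(\Id)-f'(\Id)x\,\mathbf 1_{|x|\le1}\big)\nu_L(dx).
\]
In expressions such as $\cA[f(gy)]$, the functional acts on the variable $g$. If $X$ lives in a closed subgroup, only the restriction of $f$ to that subgroup matters.

Hunt's theorem \cite[Ch.~1]{Liao} gives $\cA f=\lim_{t\downarrow0}t^{-1}(\EE f(X_t)-f(\Id))$ for $f\in C_c^2$. By truncation and Fatou's lemma,
\begin{align}
\cA f&\le\liminf_{t\downarrow0}t^{-1}\big(\EE f(X_t)-f(\Id)\big)&&\text{if $f$ is continuous and bounded below},\label{eq:fatou}\\
\cA f&\ge\textstyle\int f\,d\nu&&\text{if } f\ge0=f(\Id).\label{eq:pos}
\end{align}
In particular, $\cA$ preserves inequalities between functions that agree at $\Id$. We call $X$ \emph{symmetric} if $X_t^{-1}$ has the law of $X_t$ for all $t$, or equivalently if $\cA[f(g^{-1})]=\cA f$ for all $f$.

\begin{lemma}\label{lem:resolvent}
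Let the group of $X$ act smoothly on a manifold, let $f$ be continuous and bounded below on this manifold, and suppose that $u(y)=\EE f(X_{\tau_T}y)$ is finite and $C^2$. Then
\[ \EE u(X_ty)-u(y)=\frac1T\int_0^t\EE(u-f)(X_sy)\,ds\qquad\text{and}\qquad\cA[u(gy)]\le\frac{u(y)-f(y)}T. \]
\end{lemma}
\begin{proof}
We have $\EE u(X_ty)=T^{-1}e^{t/T}\int_t^\infty e^{-s/T}\EE f(X_sy)\,ds$, and differentiation gives the identity. The inequality follows from \eqref{eq:fatou} and $\liminf_{s\downarrow0}\EE f(X_sy)\ge f(y)$.
\end{proof}

\subsection{Induced processes}

If $f$ is Borel, vector-valued, smooth near $\Id$ and $f(\Id)=0$, then
\[ L^f_t=f'(\Id)L_t+\tfrac t2\tr\big(\Sigma_Lf''(\Id)\big)+\sum_{s\le t}\big(f(\Id+\Delta L_s)-f'(\Id)\Delta L_s\big) \]
is an additive L\'evy process. If its jumps are bounded, it has mean $t\cA f$ and total variance $t\cA|f|^2$. We use this in two ways.

First, let $\varphi$ be a Borel map between closed matrix groups that is smooth near $\Id$ and fixes $\Id$. The exponential of $L^{\varphi-\Id}$ is a left L\'evy process with functional $f\mapsto\cA(f\circ\varphi)$. We call it the process \emph{induced} by $\varphi$. If $\varphi$ is a homomorphism, it equals $\varphi(X)$. Removing the jumps outside a neighbourhood of $\Id$ is another special case. Symmetry is inherited if $\varphi$ commutes with inversion.

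Second, consider an affine action on a Euclidean space with linear part $\varrho$, and let $f(g)=g\cdot v-v$. By It\^o's formula, $X_t\cdot v-v=\int_0^t\varrho(X_{s-})\,dL^f_s$. Suppose that $L^f$ has bounded jumps and that $\zeta$ is a stopping time with $\norm{\varrho(X_{s-})}\le K$ for $s\le\zeta$. Then Doob's inequality gives
\begin{equation}\label{eq:doob}
\EE\sup_{t\le T\wedge\zeta}|X_t\cdot v-v|\le K\Big(T|\cA f|+2\sqrt{T\cA|f|^2}\Big).
\end{equation}

\subsection{Subgroups and schemes}\label{sec:schemes}

A partition $P$ of $\{1,\dots,d\}$ splits $\RR^d$ into coordinate subspaces $V_j$, with dimensions $d_j$ and projections $\Pi_j$. An invertible matrix is \emph{$P$-monomial} if it permutes the $V_j$. Let $G_P$ be the group of $P$-monomial matrices whose non-zero blocks have determinant $\pm1$. For the trivial partition this is $G$.

The space $\cS_P=G_P/(G_P\cap\mathrm O(d))$, with base point $o$ and metric $\dist(go,g'o)=\ell(g^{-1}g')$, is the product of the symmetric spaces $\mathrm{SL}(V_j)/\mathrm{SO}(V_j)$. It is a Hadamard manifold of bounded curvature. Thus $\dist$ is jointly convex, and the exponential map $\exp_z$ is a diffeomorphism that does not decrease distances \cite[Part~II]{BH}. Its inverse is denoted by $\log_z$, and $\log_o(go)=S(g)$. Let $\fa$ be the space of diagonal matrices with trace zero on each $V_j$. A \emph{flat} is the image of an isometric embedding $\fa\ni a\mapsto he^ao$, where $h\in G_P$ is block diagonal.

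Now let $Q$ be strictly finer than $P$. We write
\begin{itemize}
\item $H$ for the group of $Q$-monomial elements of $G_P$;
\item $\fn$ for the space of $P$-block-diagonal matrices whose diagonal $Q$-blocks vanish;
\item $\fd$ for the space of elements of $\fa$ that are scalar on each block of $Q$.
\end{itemize}
The group $H$ normalises $\fn$, and the Lie algebra of $G_P$ is the direct sum of $\fn$ and that of $H$. Each $\bar g\in H$ factorises uniquely as $\bar g=e^D\tilde g$ with $D\in\fd$ and $\tilde g\in G_Q$, and
\begin{equation}\label{eq:pyth}
\ell(\bar g)^2=|D|^2+\ell(\tilde g)^2.
\end{equation}
The map $\bar g\mapsto\tilde g$ is a homomorphism, and $\bar g\cdot a=D+\tilde ga\tilde g^{-1}$ defines an isometric action of $H$ on $\fd$.

For $R\ge1$, call $g\in G_P$ \emph{$(Q,R)$-regular} if
\begin{equation}\label{eq:regular}
g=e^N\bar g=e^Ne^D\tilde g,\qquad N\in\fn,\quad\bar g\in H,\quad\ell(\bar g)\le R,\quad|N|,\,|\bar g^{-1}N\bar g|\le e^{-10R}.
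\end{equation}
This factorisation is unique. Indeed, given two of them, $e^{-N'}e^N$ lies in $H$ and is close to $\Id$, so it is $Q$-block-diagonal. But $e^{-N'}e^N-\Id=\int_0^1e^{-sN'}(N-N')e^{sN}ds$ differs from $N-N'\in\fn$ by at most $|N-N'|/2$, so $N=N'$. The regular elements form a compact neighbourhood of $\Id$ on which $N$ and $\bar g$ are smooth. This neighbourhood is stable under inversion, and $g\mapsto\bar g$ commutes with inversion.

\begin{definition}\label{def:scheme}
A \emph{scheme} over $P$ is a list $\fs=(Q_1,R_1;\dots;Q_m,R_m)$, $m\ge0$, where each of $P,Q_1,\dots,Q_m$ is strictly finer than its predecessor and $R_1\ge\dots\ge R_m\ge1$. Put $R(\fs)=R_1$ and $R(\emptyset)=1$. Define functions on $G_P$ recursively by
\[ q_\emptyset(g)=\psi_1(\ell(g)),\qquad\theta_\emptyset(g)=S(g), \]
and, for $\fs=(Q,R;\fs')$,
\begin{align*}
q_\fs(g)&=e^{20R}|N|^2+\frac{|D|^2}R+q_{\fs'}(\tilde g),&\theta_\fs(g)&=\big(e^{10R}N,\,D,\,\theta_{\fs'}(\tilde g)\big)&&\text{if $g$ is $(Q,R)$-regular},\\
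q_\fs(g)&=R+\ell(g),&\theta_\fs(g)&=0&&\text{otherwise}.
\end{align*}
For $X$ in $G_P$ and $h\in G_P$, the \emph{cost} of $(h,\fs)$ is
\[ \cC_L(h,\fs)=\cA^hq_\fs+|\cA^h\theta_\fs|,\qquad\text{where}\quad\cA^hf=\cA\big[f\big(|\det g|^{-1/d}h^{-1}gh\big)\big]. \]
For general $X$ we use the same formula with $P$ trivial.
\end{definition}

Induction on $m$ and \eqref{eq:pyth} give
\begin{equation}\label{eq:qbounds}
\psi_{R(\fs)}(\ell(g))\le Cq_\fs(g),\qquad q_\fs(g)+|\theta_\fs(g)|\le C\big(R(\fs)+\ell(g)\big).
\end{equation}
In particular, all costs are finite. Choosing a large $R$ makes the fluctuations of the block dilations $D$ cheap and any coupling between the blocks expensive.

\begin{example}
Let $d=2$ and start from $X=\operatorname{diag}(e^\xi,e^{-\xi})$, with $\xi$ a fixed symmetric $\alpha$-stable process, $1<\alpha\le2$. For $h=\Id$ and the partition into singletons at scale $R$, the cost has order $R^{1-\alpha}$.

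Insert uniformly distributed rotations at a small rate $p$. The cost becomes of order $R^{1-\alpha}+pR$, and its minimum has order $p^{1-1/\alpha}$. This agrees with the value $\chi=p\,(\EE|\xi_{\tau_{1/p}}|+O(1))$, which here follows from rotation invariance.

Add instead an off-diagonal drift of size $\varepsilon$. The cost becomes of order $R^{1-\alpha}+\varepsilon e^{10R}$, and its minimum has order $(\log(1/\varepsilon))^{1-\alpha}$. For $\alpha=2$ this is the order found in \cite[Eq.~(1.11)]{CGG}.
\end{example}

\section{Growth estimates for the norm}\label{sec:main}

We prove the main theorem by contradiction, and therefore work with a \emph{sequence} of left L\'evy processes in a fixed group $G_P$, each satisfying \eqref{eq:ass}. The index is suppressed. Scales, points and matrices may depend on it, and all limits and symbols $o(\cdot)$ refer to it. We write $o_\PP(\cdot)$ for the corresponding notion in probability. The sequence $X$ is called \emph{slow at scale} $R\ge1$ if
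\[ \EE\sup_{t\le R}\ell(X_t)=o(R). \]
We show that slowness corresponds to the existence of schemes whose cost tends to zero.

\subsection{Slow sequences and isometric actions}

\begin{lemma}\label{lem:renewal}
The following statements hold for $\ell$, and also for $g\mapsto\dist(z,gz)$ in place of $\ell$, for any isometric action and any point $z$.
\begin{enumerate}
\item[(a)] If $X$ is slow at scale $R$ and $T\ge R$, then $X$ is slow at scale $T$ and $\EE\ell(X_{\tau_T})=o(T)$.
\item[(b)] If $\sup_{t\le R}\ell(X_t)=o_\PP(R)$ and $\int_{\ell>2R}\ell\,d\nu\to0$, then $X$ is slow at scale $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $t\mapsto\EE\sup_{s\le t}\ell(X_s)$ is increasing and subadditive. For (b) fix $\varepsilon>0$, let $\sigma_0=0$, and let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which $\ell(X_{\sigma_k,t})$ exceeds $\varepsilon R$. The number $K$ of indices $k\ge1$ with $\sigma_k\le R$ satisfies $\PP(K\ge k)\le\PP(\sigma_1\le R)^k$, so $\EE K\to0$. Moreover,
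\[ \EE\sup_{t\le R}\ell(X_t)\le\varepsilon R+(\varepsilon+2)R\,\EE K+R\int_{\ell>2R}\ell\,d\nu.\qedhere \]
\end{proof}

The same argument with a large $\varepsilon$ shows that \eqref{eq:ass} implies $\cG_L(t)<\infty$. The next lemma is used to find bases in which the drift is small.

\begin{lemma}\label{lem:balance}
Let $p,b$ be continuous vector fields on a closed Euclidean ball $B$ centred at $0$, and let $\alpha,\beta>0$. Suppose that $\skalar{p,b}\le\beta$ on $B$ and $\skalar{p(z),z}\ge\alpha|z|$ on $\partial B$. Then there is $z\in B$ with $\skalar{p(z),b(z)}\ge0$ and $|b(z)|\le2\beta/\alpha$.
\end{lemma}
\begin{proof}
Let $\kappa=2\beta/\alpha^2$. On $\partial B$ we have $\skalar{\kappa p-sb,p}\ge\beta$ for $s\in[0,1]$. So $\kappa p-b$ has the same degree as $p$, which is one. At a zero of $\kappa p-b$ we get $|b|^2=\kappa\skalar{p,b}\le\kappa\beta$.
\end{proof}

On a Hadamard manifold put $\rho_R(z,y)=(R^2+\dist(z,y)^2)^{1/2}$. For every tangent vector $v$ at $z$,
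\begin{equation}\label{eq:convex}
\rho_R(\exp_zv,y)\ge\rho_R(z,y)-\frac{\skalar{\log_zy,v}}{\rho_R(z,y)}+c\,\psi_R(|v|)\,\mathbf 1_{\dist(z,y)\le4R}.
\end{equation}
This follows from $\dist(\exp_zv,y)\ge|v-\log_zy|$, because the convex function $(R^2+|x|^2)^{1/2}$ has Hessian at least $c/R$ on $\{|x|\le5R\}$.

\begin{lemma}\label{lem:centre}
Consider either the action of $H$ on $\fd$ with any $R\ge1$, or the action of $G_P$ on $\cS_P$ with $R=1$. For a sequence $X$ in the respective group and points $y$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\EE\dist(y,X_{\tau_R}y)=o(R)$;
\item[(ii)] there are $z$ with $\dist(y,z)=o(R)$ and $\cA[\psi_R(\dist(z,gz))]+|\cA[\log_z(gz)]|\to0$;
\item[(iii)] $\EE\sup_{t\le R}\dist(y,X_ty)=o(R)$.
\end{enumerate}
They hold in particular if $X$ is symmetric and $\cA[\psi_R(\dist(y,gy))]\to0$.
\end{lemma}
\begin{proof}
In both settings $\rho_R(y,\cdot)$ has gradient at most $1$ and Hessian at most $C/R$.

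(i)$\Rightarrow$(ii). Bound the expectation in (i) by $\varepsilon R$ with $0<\varepsilon\to0$. Let $f=\rho_R(y,\cdot)$ and
\[ u(z)=\EE f(X_{\tau_R}z)=\EE\rho_R(z,X_{\tau_R}^{-1}y),\qquad b(z)=\cA[\log_z(gz)]. \]
The function $u$ is convex and $C^2$ with $|u-f|\le\varepsilon R$, and $b$ is continuous. If $\dist(y,z)\le R$, then $\dist(z,X_{\tau_R}^{-1}y)\le4R$ with probability at least $1/2$. So Lemma \ref{lem:resolvent} and \eqref{eq:convex} give
\[ \skalar{\nabla u(z),b(z)}+c\,\cA[\psi_R(\dist(z,gz))]\le\varepsilon. \]
On the sphere of radius $3\sqrt\varepsilon R$ about $y$ we have $f-f(y)\ge3\varepsilon R$, hence $u-u(y)\ge\varepsilon R$. By convexity, the radial derivative of $u$ there is at least $\sqrt\varepsilon/3$. Apply Lemma \ref{lem:balance} to $\nabla u$ and $b$, identifying tangent spaces by radial parallel transport. We obtain $z$ with $|b(z)|\le6\sqrt\varepsilon$ and $\cA[\psi_R(\dist(z,gz))]\le C\varepsilon$.

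(ii)$\Rightarrow$(iii). Now let $f=\rho_R(z,\cdot)-R$. For each group element $w$, Taylor's formula gives a vector $p_w$ with $|p_w|\le1$ such that
\[ f(wgz)-f(wz)\le\skalar{p_w,\log_z(gz)}+C\psi_R(\dist(z,gz)). \]
Hence $f(X_tz)+\varepsilon(R-t)$ is a non-negative supermartingale on $[0,R]$, for some $\varepsilon\to0$. The maximal inequality gives $\sup_{t\le R}\dist(z,X_tz)=o_\PP(R)$, and Lemma \ref{lem:renewal}(b) yields (iii).

The implication (iii)$\Rightarrow$(i) is Lemma \ref{lem:renewal}(a). The last assertion is proved in Appendix \ref{app}.
\end{proof}

\subsection{The upper bound}

\begin{lemma}\label{lem:project}
Let $Y$ be a sequence in $G_P$ whose jumps are all $(Q,R)$-regular, with functional $\cA$, and let $\bar Y$ be induced by $g\mapsto\bar g$. Assume that $\cA|N|^2=o(e^{-20R})$. Assume further that $|\cA N|=o(e^{-10R})$, or that $Y$ is symmetric and $\cA[\ell(\bar g)^2]\le R$. Then
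\[ \sup_{t\le R}\ell(Y_t)=o_\PP(R)\quad\Longleftrightarrow\quad\sup_{t\le R}\ell(\bar Y_t)=o_\PP(R). \]
\end{lemma}
\begin{proof}
There are matrices $a\to\Id$ such that $f(g)=ga\bar g^{-1}-a$ satisfies
\begin{equation}\label{eq:corrector}
|\cA f|+\sqrt{\cA|f|^2}=o(e^{-3R}).
\end{equation}
In the first case take $a=\Id$, so that $f=e^N-\Id=N+O(|N|^2)$. For the symmetric case see Appendix \ref{app}.

Let $\zeta$ be the first time at which $\ell(Y_t)$ or $\ell(\bar Y_t)$ exceeds $R$. Apply \eqref{eq:doob} to the pair $(Y,\bar Y)$ with $K=e^{2R}$. It shows that $Y_ta\bar Y_t^{-1}\to\Id$ in probability, uniformly in $t\le R\wedge\zeta$. Consequently $\sup_{t\le R\wedge\zeta}|\ell(Y_t)-\ell(\bar Y_t)|=o_\PP(1)$. On $\{\zeta\le R\}$ both suprema are therefore at least $R-o_\PP(1)$. Either of the two conditions thus forces $\PP(\zeta\le R)\to0$, and the other one follows.
\end{proof}

\begin{proposition}\label{prop:upper}
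Let $X$ be a sequence in $G_P$ and let $\fs$ be schemes over $P$ with $\cA q_\fs\to0$. If $\cA\theta_\fs\to0$, or if $X$ is symmetric, then $X$ is slow at scale $R(\fs)$.
\end{proposition}
\begin{proof}
There are finitely many chains of partitions, so we may fix one and use induction on its length. For $\fs=\emptyset$ the claim is contained in Lemma \ref{lem:centre}.

Let $\fs=(Q,R;\fs')$, and let $Y$ be $X$ with the irregular jumps removed. The integral of $R+\ell$ over the irregular jumps tends to $0$, so $X=Y$ on $[0,R]$ with probability tending to one. Write $\bar Y_t=e^{D_t}\tilde Y_t$. The process $\tilde Y$ satisfies the assumptions for $\fs'$. It is thus slow at scale $R(\fs')$, and hence at scale $R$. Since $|D|^2/R=\psi_R(|D|)$ for regular elements, Lemma \ref{lem:centre} with $y=0$ gives $\EE\sup_{t\le R}|D_t|=o(R)$. By \eqref{eq:pyth}, $\bar Y$ is slow at scale $R$.

For regular $g$ we have $\ell(\bar g)^2\le CRq_\fs(g)$ by \eqref{eq:pyth} and \eqref{eq:qbounds}. So Lemma \ref{lem:project} applies in both cases, and $\sup_{t\le R}\ell(X_t)=o_\PP(R)$. Jumps with $\ell>2R$ are irregular, so Lemma \ref{lem:renewal}(b) completes the proof.
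\end{proof}

\subsection{A convex function on the symmetric space}

The two lemmas of this subsection concern a single process $X$ in $G_P$ and a time $T>0$. Put $r=1+\EE\ell(X_{\tau_T})$.

\begin{lemma}\label{lem:Phi}
There is a smooth, convex, $C$-Lipschitz function $\Phi$ on $\cS_P$ with $\min\Phi=0$ and the following properties.
\begin{enumerate}
\item[(a)] $\Phi(y)\ge c\dist(o,y)-Cr$ for all $y$.
\item[(b)] $\EE\Phi(X_ty)\le\Phi(y)+Crt/T$ for all $y$ and $t$.
\item[(c)] For any finitely many points $y_i$ there is a flat $F$ with $\sum_i\dist(y_i,F)\le C\sum_i(1+\Phi(y_i))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma$ be the measure on row vectors that is uniform, with mass $d_j$, on the unit sphere of each $V_j$. For $y=go$ write $|x|_y=|xg|$. The function $y\mapsto\log|x|_y$ is $1$-Lipschitz. It is convex, because along a geodesic it is half the logarithm of a positive combination of exponentials. Let
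\[ f(go)=\int\log|xg|\,\sigma(dx)=\sum_jd_j\log\norm{\Pi_jg}+O(1). \]
Then $f(y)\ge c\dist(o,y)-C$ and $f(gy)\le f(y)+C(1+\ell(g))$. Put $u(y)=\EE f(X_{\tau_T}y)$ and $\Phi=u-\min u$. We have $u(y)\ge c\dist(o,y)-Cr$ and $u-f\le Cr$. This gives (a) and, by Lemma \ref{lem:resolvent}, also (b).

Up to an additive constant, $\Phi(y)=\int\log|x|_y\,\pi(dx)$, where $\pi$ is the image of $\sigma\otimes\PP$ under $x\mapsto xX_{\tau_T}/|xX_{\tau_T}|$. Its restriction $\pi_j$ to $V_j$ has mass $d_j$. Let $y_0=h_0o$ minimise $\Phi$, with $h_0$ block diagonal, and set $\hat x=xh_0/|xh_0|$. The vanishing of $\nabla\Phi(y_0)$ means that $\int\hat x^T\hat x\,d\pi_j=\Pi_j$. By the Cauchy--Binet formula,
\[ \frac1{d_j!}\det(\hat x_1,\dots,\hat x_{d_j})^2\,\pi_j(dx_1)\cdots\pi_j(dx_{d_j}) \]
is a probability measure. The same formula in the orthogonal complement of $\hat x_i$ shows that each marginal is $\pi_j/d_j$. Sample a basis of each $V_j$ from this measure, and let $\Xi$ be the block diagonal matrix with these rows $x_1,\dots,x_d$. By Hadamard's inequality,
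\[ \Delta(y):=\sum_{i=1}^d\log|x_i|_y-\log|\det\Xi|\ge0. \]
The form of the marginals gives $\EE\Delta(y)=\Phi(y)+\EE\Delta(y_0)$. Moreover $\EE\Delta(y_0)\le C$, since $s^2\log(1/s)$ is bounded on $(0,1]$.

Let $h\in G_P$ be obtained from $\Xi^{-1}$ by rescaling each block, and let $F=he^\fa o$. Write $y=go$ with $g$ block diagonal. The matrix $\operatorname{diag}(|x_i|_y)^{-1}\Xi g$ has unit rows and determinant $\pm e^{-\Delta(y)}$, so its length $\ell$ is at most $C(1+\Delta(y))$. Rescaling its blocks to determinant $\pm1$ does not increase $\ell$, and produces $e^{-a}h^{-1}g$ with $a\in\fa$. Hence $\EE\dist(y,F)\le C(1+\Phi(y))$, which implies (c).
\end{proof}

Next we touch $\Phi$ from below by a function $\delta\rho_R(z,\cdot)+\text{const}$. Optimising over $z$ and $R$ selects a centre and a scale.

\begin{lemma}\label{lem:contact}
If $\delta>0$ is small enough, depending only on $d$, there are $z\in\cS_P$ and $R\ge1$ with $R+\dist(o,z)\le Cr$, and at most $d^2+1$ points $y_i$ with probability weights $m_i$, such that
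\begin{equation}\label{eq:J}
J(g):=\sum_im_i\big(\Phi(gy_i)-\Phi(y_i)\big)\ge c\,\delta\,\psi_R(\dist(z,gz)),\qquad g\in G_P.
\end{equation}
If $R>1$, there are moreover tangent vectors $w_i$ at $z$ with $|w_i|\le R$ and
\begin{equation}\label{eq:spread}
\sum_im_iw_i=0,\qquad\sum_im_i|w_i|\ge\frac R2,\qquad\Phi(z)\le2\delta R,\qquad\Phi(\exp_zw_i)\le3\delta R.
\end{equation}
\end{lemma}
\begin{proof}
For $z\in\cS_P$ and $R\ge1$ let
\[ \Theta(z,R)=\max_y\big\{\delta\big(\rho_R(z,y)-R/2\big)-\Phi(y)\big\}. \]
By Lemma \ref{lem:Phi}(a) and $\Phi\ge0$, for small $\delta$ the maximisers exist and are locally bounded in $(z,R)$, and $\Theta(o,1)\le C\delta r$. A minimiser $y_0$ of $\Phi$ satisfies $\dist(o,y_0)\le Cr$, and inserting it gives $\Theta(z,R)\ge\frac\delta2\max\{R,\dist(z,y_0)\}$. Thus $\Theta$ attains its minimum at some $(z,R)$ with $R+\dist(o,z)\le Cr$.

At this minimum there are maximisers $y_i$ and weights $m_i$ such that, with $\rho_i=\rho_R(z,y_i)$,
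\begin{equation}\label{eq:foc}
\sum_im_i\frac{\log_zy_i}{\rho_i}=0,\qquad\sum_im_i\frac R{\rho_i}\ge\frac12,\quad\text{with equality if }R>1.
\end{equation}
Otherwise a separating hyperplane would provide an admissible direction in which $\Theta$ decreases. Carath\'eodory's theorem bounds the number of points.

Since $y_i$ is a maximiser, $\Phi(gy_i)-\Phi(y_i)\ge\delta(\rho_R(g^{-1}z,y_i)-\rho_i)$. By \eqref{eq:foc}, the points with $\dist(z,y_i)\le4R$ have total weight at least $1/3$. When we apply \eqref{eq:convex} and sum over $i$, the linear terms cancel, and \eqref{eq:J} follows.

As $\Theta\ge0$, we have $\Phi(y_i)\le\delta\rho_i$. Convexity and \eqref{eq:foc} give $\Phi(z)\sum_im_i/\rho_i\le\sum_im_i\Phi(y_i)/\rho_i\le\delta$, so $\Phi(z)\le2\delta R$. Put $w_i=(R/\rho_i)\log_zy_i$. Then $\Phi(\exp_zw_i)\le\Phi(z)+(R/\rho_i)\Phi(y_i)\le3\delta R$. Finally $|w_i|\ge R(1-R/\rho_i)$, and equality in \eqref{eq:foc} gives the remaining bound.
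\end{proof}

\subsection{Almost invariant decompositions}

We return to sequences. Let $X$ be slow at a scale $T\to\infty$, so that $r=o(T)$. Apply Lemma \ref{lem:contact} with $\delta=\sqrt{r/T}\to0$. Then $R+\dist(o,z)=o(T)$, and Lemma \ref{lem:Phi}(b) and \eqref{eq:J} give
\begin{equation}\label{eq:confine}
\EE\psi_R(\dist(z,X_tz))\le C\delta t,\qquad t\ge0.
\end{equation}
In this subsection we assume that $R\to\infty$. \emph{Conjugating by $h$} means replacing $X$ by $h^{-1}Xh$.

\begin{lemma}\label{lem:split}
After passing to a subsequence and conjugating by block diagonal $h\in G_P$ with $\ell(h)=o(T)$, the following holds. There are a partition $Q$ strictly finer than $P$, a constant $\eta\in(0,1]$ and numbers $0<\varepsilon\to0$ such that the compact set
\[ W=\{e^N\bar g:\ N\in\fn,\ \bar g\in H,\ |N|\le e^{-\eta R},\ \ell(\bar g)\le\varepsilon R\} \]
satisfies
\begin{equation}\label{eq:W}
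\PP(X_{s,t}\in W\text{ for all }0\le s\le t\le R)\to1,\qquad\int_{W^c}(R+\ell)\,d\nu\to0.
\end{equation}
\end{lemma}
\begin{proof}
Call a sequence of points $y$ \emph{low} if $\Phi(y)=o(R)$. This property is preserved under displacements of size $o(R)$ and under geodesic convex combinations. By Lemma \ref{lem:Phi}(c), finitely many low sequences lie within distance $o(R)$ of a common flat.

\emph{Step 1: the partition.} By \eqref{eq:spread}, the points $z$ and $\exp_zw_i$ are low. Along a subsequence, they are therefore within $o(R)$ of $ho$ and $he^{Ra_i}o$ respectively, with fixed $a_i\in\fa$, and the weights converge. The point $z$ minimises $\sum_im_i\dist(\cdot,\exp_zw_i)^2$. In the limit this gives $\sum_im_ia_i=0$, while $\sum_im_i|a_i|\ge1/2$. So the convex hull of the $a_i$ contains $\pm b$ for some $b\neq0$, and the points $he^{\pm Rb}o$ are low.

Let $k\ge1$ be maximal with the following property: along some subsequence there are block diagonal $h$ with $\dist(ho,z)=o(R)$, and fixed linearly independent $b_1,\dots,b_k\in\fa$, such that all $he^{\pm Rb_j}o$ are low. Pass to this subsequence and conjugate by $h$, moving $\Phi$, $z$ and the $y_i$ accordingly. From now on $h=\Id$.

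Let $\fb$ be the span of the $b_j$, and let $\alpha_i$ be the $i$-th diagonal entry, viewed as a linear form on $\fb$. Let $Q$ be the common refinement of $P$ and the partition according to the value of $\alpha_i$. It is strictly finer than $P$, because $b_1\neq0$ has trace zero on each block of $P$.

\emph{Step 2.} We claim that there is $\eta\in(0,1]$ with the following property. Suppose that along a subsequence $g\in G_P$ satisfies $\ell(g)=o(R)$ and that all $ge^{\pm Rb_j}o$ are low. Then, along a further subsequence, $g$ is within $e^{-2\eta R}$ of a matrix that is both $P$- and $Q$-monomial.

Take a flat $h'e^\fa o$ within $o(R)$ of $o$ and of all $e^{\pm Rb_j}o$ and $ge^{\pm Rb_j}o$, with $\ell(h')=o(R)$. Pass to a subsequence on which the coordinates in this flat, divided by $R$, converge. Mutual distances are preserved up to $o(R)$, and $\dist(o,go)=o(R)$. Hence there are linear isometries $\iota_1,\iota_2:\fb\to\fa$ such that
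\begin{equation}\label{eq:twoflats}
\dist(e^{Ra}o,h'e^{R\iota_1a}o)+\dist(ge^{Ra}o,h'e^{R\iota_2a}o)=o(R)
\end{equation}
for $a=\pm b_j$. The left side is convex in $a$. So \eqref{eq:twoflats} holds on a ball $\{|a|\le s_0\}$ in $\fb$ whose radius depends only on the $b_j$.

The maximality of $k$ forces $\iota_1\fb=\iota_2\fb$. With $\iota=\iota_1^{-1}\iota_2$ we obtain $\ell(e^{-R\iota a}ge^{Ra})=o(R)$ for $|a|\le s_0$. Optimising over $a$ entry by entry gives
\[ |g^{(i,j)}|\le\exp\big(-s_0R\,|\alpha_i\circ\iota-\alpha_j|+o(R)\big). \]
Each row of $g$ has length at least $e^{-o(R)}$, so each $\alpha_i\circ\iota$ equals one of the $\alpha_j$. The entries with $\alpha_i\circ\iota\neq\alpha_j$ are therefore exponentially small, at a rate bounded below by $s_0$ times the least distance between distinct $\alpha_j$. Replace these entries by zero. The resulting matrix is invertible, since $\norm{g^{-1}}\le e^{o(R)}$. It is $P$-monomial, and it has at most one non-zero $Q$-block in each block row and block column. This proves the claim.

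\emph{Step 3.} The reversed process $t\mapsto X_{(R-t)-,R}$ has independent stationary increments acting from the left. By Lemma \ref{lem:Phi}(b), the processes
\[ \Phi(X_{(R-t)-,R}\,y)+C\delta^2(R-t)\qquad\text{and}\qquad J(X_{(R-t)-,R})+C\delta^2(R-t) \]
are non-negative supermartingales on $[0,R]$. Apply the maximal inequality, and use \eqref{eq:J} and $\dist(o,z)=o(R)$. We find $\varepsilon'\to0$ such that, with probability tending to one, all $X_{s,R}$ with $0\le s\le R$ lie in
\[ U=\{g:\ \ell(g)\le\varepsilon'R\text{ and }\Phi(ge^{\pm Rb_j}o)\le\varepsilon'R\text{ for all }j\}. \]
By Step 2, eventually every element of $U$ is within $e^{-2\eta R}$ of a $P$- and $Q$-monomial matrix. Elements of $UU^{-1}$ are then within $e^{-2\eta R+o(R)}$ of such matrices. The inverse function theorem for $(N,a)\mapsto e^Na$, with $N\in\fn$ and $a$ block diagonal for $Q$, yields $UU^{-1}\subset W$ for $\varepsilon=2\varepsilon'+1/R$. As $X_{s,t}=X_{s,R}X_{t,R}^{-1}$, the first part of \eqref{eq:W} follows.

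In particular, with probability tending to one there is no jump outside $W$ before time $R$. This means $R\,\nu(W^c)\to0$. By \eqref{eq:fatou}, \eqref{eq:pos} and \eqref{eq:confine} we also have $\int\psi_R(\dist(z,gz))\,d\nu\le C\delta$. Since $\ell(g)\le\psi_R(\dist(z,gz))+2R$, the second part of \eqref{eq:W} follows.
\end{proof}

The off-diagonal part $N$ is now small for each single jump in $W$. Its drift and variance may still be large, because the process may rotate arbitrarily fast within the blocks. A small change of basis corrects this.

Let $Y$ be $X$ with the jumps outside $W$ removed, and let $\cA_Y$ be its functional. Put $\omega=e^{-\eta R/2}$. For $v\in\fn$ with $|v|\le\omega$ and $g\in W$, the inverse function theorem gives a smooth factorisation
\begin{equation}\label{eq:Nv}
e^{-v}ge^v=e^{N_v(g)}\bar g_v,\qquad N_v(g)\in\fn,\quad\bar g_v\in H,\quad|N_v(g)|\le\omega e^{o(R)},\quad\ell(\bar g_v)=o(R).
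\end{equation}

\begin{lemma}\label{lem:transversal}
There is $v\in\fn$ with $|v|\le\omega$ such that
\[ |\cA_YN_v|\le e^{-\eta R/4+o(R)},\qquad\cA_Y|N_v|^2\le e^{-3\eta R/4+o(R)}. \]
\end{lemma}
\begin{proof}
Let $G_P$ act on $\RR^{d\times d}\otimes\RR^{d\times d}$ by conjugation in both factors, and let $\bp=\sum_j\Pi_j\otimes\Pi_j$, the sum running over the blocks of $Q$. This tensor is fixed by $H$. The derivative of $N\mapsto e^N\cdot\bp$ at $0$ is
\[ \Lambda N=\sum_j[N,\Pi_j]\otimes\Pi_j+\sum_j\Pi_j\otimes[N,\Pi_j]. \]
The two sums are orthogonal, and each vanishes only if $N$ commutes with all $\Pi_j$. So $\Lambda$ is injective on $\fn$. Each $g\in W$ and its inverse act with norm $e^{o(R)}$, and $|g\cdot\bp-\bp|\le\omega^2e^{o(R)}$.

Let $T_0=e^{-\eta R/4}$ and $\tau=\tau_{T_0}$, and let $\sigma$ be the first exit time of $Y$ from $W$. By \eqref{eq:W} and independence, $(1-\PP(\sigma<t))^{\lfloor R/t\rfloor}\ge1/2$. Hence $\PP(\sigma<t)\le t$ for all $t>0$, and $\PP(\sigma\le\tau)\le T_0$. Note that $Y_\sigma\in WW$. Restarting at successive exit times, we see that $Y_\tau$ is a product of $2K$ elements of $W$, where $\PP(K>j)\le T_0^j$. So $Y_\tau$ acts with norm at most $e^{Ko(R)}$ and moves $\bp$ by at most $2K\omega^2e^{Ko(R)}$. The tail of $K$ absorbs these factors. The linear map $A\bv=Y_\tau\cdot\bv$, with values in $L^2(\PP)$, therefore satisfies
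\[ e^{-o(R)}|\bv|\le\norm{A\bv}_2\le e^{o(R)}|\bv|,\qquad\norm{A\bp-\bp}_2\le\omega^2e^{o(R)}. \]
For the lower bound we used $\PP(Y_\tau\in W)\ge1/2$.

Put $w_v(N)=A(e^ve^N\cdot\bp)-\bp$ and $u_v(N)=\norm{w_v(N)}_2^2$. For $|v|\le\omega$ and $|N|\le\omega e^{o(R)}$,
\[ w_v(N)=A\Lambda(v+N)+O(\omega^2e^{o(R)}),\qquad w_v'(N)=A\Lambda+O(\omega e^{o(R)}),\qquad w_v''(N)=O(e^{o(R)}). \]
Thus $u_v$ has Hessian at least $e^{-o(R)}$ in this range, and $u_v(0)\le\omega^2e^{o(R)}$. Further, $p(v)=\nabla u_v(0)$ satisfies $\skalar{p(v),v}\ge\omega^2e^{-o(R)}$ for $|v|=\omega$.

By \eqref{eq:Nv} we have $ge^v\cdot\bp=e^ve^{N_v(g)}\cdot\bp$. Lemma \ref{lem:resolvent}, applied to $f(\bv)=|\bv-\bp|^2$ at the point $e^v\cdot\bp$, gives $\cA_Y[u_v(N_v(g))]\le u_v(0)/T_0$. By Taylor's formula,
\[ \skalar{p(v),\cA_YN_v}+e^{-o(R)}\cA_Y|N_v|^2\le\omega^2e^{o(R)}/T_0. \]
The claim now follows from Lemma \ref{lem:balance} with $b(v)=\cA_YN_v$, $\alpha=\omega e^{-o(R)}$ and $\beta=\omega^2e^{o(R)}/T_0$.
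\end{proof}

\subsection{The lower bound and the main theorem}

\begin{proposition}\label{prop:lower}
Let the sequence $X$ in $G_P$ be slow at a scale $T\to\infty$. Then along a subsequence there are block diagonal $h\in G_P$ and schemes $\fs$ over $P$ with
\[ R(\fs)+\ell(h)=o(T)\qquad\text{and}\qquad\cC_L(h,\fs)\to0. \]
\end{proposition}
\begin{proof}
We assume by induction that the statement holds for all partitions strictly finer than $P$. Take $z$ and $R$ as in \eqref{eq:confine}.

If $R$ is bounded along a subsequence, then \eqref{eq:confine} implies $\EE\dist(z,X_{\tau_1}z)\to0$. Lemma \ref{lem:centre} provides a point $ho$ at distance $o(1)$ from $z$ with $\cC_L(h,\emptyset)\to0$, and we are done. By Lemma \ref{lem:split}, this is the only possible case when $P$ consists of singletons.

Otherwise $R\to\infty$. Apply Lemmas \ref{lem:split} and \ref{lem:transversal}, and conjugate $X$, $Y$ and $W$ by $e^v$. Let $R'=\eta R/50$. All elements of $W$ are now $(Q,R')$-regular, and
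\begin{equation}\label{eq:Nsmall}
e^{10R'}|\cA_YN|+e^{20R'}\cA_Y|N|^2\le e^{-\eta R/20+o(R)}.
\end{equation}
Both statements remain true after conjugating by any element of $H$ of length $o(R)$.

By \eqref{eq:W}, $\sup_{t\le R'}\ell(Y_t)=o_\PP(R')$. Lemmas \ref{lem:project} and \ref{lem:renewal}(b) show that $\bar Y_t=e^{D_t}\tilde Y_t$ is slow at scale $R'$. We treat its two factors separately.

The induction hypothesis applies to $\tilde Y$ at scale $R'$. It gives $Q$-block-diagonal $h'\in G_Q$ and schemes $\fs'$ over $Q$, with $R(\fs')+\ell(h')=o(R')$, whose cost for $\tilde Y$ tends to zero. Lemma \ref{lem:centre} applies to the action of $\bar Y$ on $\fd$. It gives $a\in\fd$ with $|a|=o(R')$ and
\[ \cA_Y[\psi_{R'}(|\bar g\cdot a-a|)]+|\cA_Y[\bar g\cdot a-a]|\to0. \]
Let $h''=e^ah'$ and $\fs=(Q,R';\fs')$. Conjugation by $h''$ changes the factors in \eqref{eq:regular} according to
\[ (N,\,D,\,\tilde g)\mapsto\big(h''^{-1}Nh'',\ \bar g\cdot a-a,\ h'^{-1}\tilde gh'\big). \]
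Together with \eqref{eq:Nsmall}, this shows that the cost of $(h'',\fs)$ for $Y$ tends to zero. By \eqref{eq:qbounds}, the cost for $X$ differs from it by at most $C\int_{W^c}(R+\ell)\,d\nu$, which tends to zero by \eqref{eq:W}. Finally $R'=o(T)$, and the product of all conjugating matrices is block diagonal for $P$ and has length $o(T)$.
\end{proof}

\begin{theorem}\label{thm:main}
For every L\'evy process $L$ in $\RR^{d\times d}$ that satisfies \eqref{eq:ass} and every $t>0$,
\begin{equation}\label{eq:main}
1+\cG_L(t)\asymp\inf_{h,\fs}\big\{R(\fs)+\ell(h)+t\,\cC_L(h,\fs)\big\}.
\end{equation}
Here $h$ ranges over $G$, $\fs$ ranges over the schemes over the trivial partition, and the implied constants depend only on $d$. In particular,
\begin{equation}\label{eq:lyap}
\lambda-\frac{\lambda_{\det}}d\asymp\inf_{h,\fs}\cC_L(h,\fs).
\end{equation}
If $X$ is symmetric, both estimates also hold with $\cA^hq_\fs$ in place of $\cC_L(h,\fs)$.
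\end{theorem}

\begin{remark}
The infimum involves one matrix, at most $d-1$ real numbers and finitely many discrete choices. Since $\lambda_{\det}=\cA[\log|\det g|]$ by \cite[Sect.~4.2]{BM}, the estimate \eqref{eq:lyap} encloses $\lambda$ between two expressions in the triplet. It also gives the order of the width $\lambda_1-\lambda_d$ of the Lyapunov spectrum, which lies between $\chi$ and $d\chi$. It does not give the individual gaps $\lambda_i-\lambda_{i+1}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $X$ by $|\det X|^{-1/d}X$, we may assume that $X$ takes values in $G$. Then $\cG_L(t)\asymp\EE\sup_{s\le t}\ell(X_s)$. Denote the infimum in \eqref{eq:main} by $F_L(t)\ge1$. Neither side of \eqref{eq:main} changes if we multiply the triplet by a positive number and divide $t$ by it.

Suppose that $1+\cG_L(t)=o(F_L(t))$ along a sequence of pairs $(L,t)$. Put $T=F_L(t)\to\infty$ and rescale so that $t=T$. Then $X$ is slow at scale $T$. Proposition \ref{prop:lower} gives $F_L(T)=o(T)$ along a subsequence, which is a contradiction.

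Suppose next that $F_L(t)=o(1+\cG_L(t))$. Put $T=1+\cG_L(t)\to\infty$ and rescale so that $t=T$. There are $(h,\fs)$ with $R(\fs)+\ell(h)=o(T)$ and $\cC_L(h,\fs)\to0$. By Proposition \ref{prop:upper} and Lemma \ref{lem:renewal}(a), $h^{-1}Xh$ is slow at scale $T$, and hence so is $X$. This gives $1+\cG_L(T)=o(T)$, again a contradiction. For symmetric $X$ this argument uses only $\cA^hq_\fs\to0$.

To obtain \eqref{eq:lyap}, divide by $t$ and let $t\to\infty$.
\end{proof}

\begin{corollary}\label{cor:iid}
Let $g_1,g_2,\dots$ be i.i.d.\ matrices with $|\det g_1|=1$ and $\EE\log\norm{g_1}<\infty$. Put $\cC(h,\fs)=\EE q_\fs(h^{-1}g_1h)+|\EE\theta_\fs(h^{-1}g_1h)|$. Then, for all $n\ge1$,
\[ 1+\EE\max_{k\le n}\log\norm{g_1\cdots g_k}\asymp\inf_{h,\fs}\big\{R(\fs)+\ell(h)+n\,\cC(h,\fs)\big\}, \]
and the top Lyapunov exponent satisfies $\lambda\asymp\inf_{h,\fs}\cC(h,\fs)$. The constants depend only on $d$.
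\end{corollary}
\begin{proof}
Let $L$ be compound Poisson with rate one and jumps $g_i-\Id$, so that $\cA f=\EE f(g_1)-f(\Id)$. The expected maximum $m(n)$ is increasing and subadditive, and $\cG_L(n)=\EE m(K)$ for a Poisson variable $K$ with mean $n$. Thus $m(n)/2\le\cG_L(n)\le2m(n)$.
\end{proof}

\section{Comparison and small noise}\label{sec:appl}

\subsection{A comparison principle}

For symmetric processes, Theorem \ref{thm:main} describes $\chi$ by an infimum of non-negative linear functionals of the triplet. Consequently, up to a dimensional factor, the growth caused by symmetric noise cannot be cancelled by an independent perturbation, however large.

\begin{theorem}\label{thm:comparison}
Let $L^0,L^1,\dots,L^k$ be independent L\'evy processes satisfying \eqref{eq:ass}, and let $L$ be their sum. Assume that the exponentials of $L^1,\dots,L^k$ are symmetric. Then, with $C$ depending only on $d$,
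\[ \sum_{i=1}^k\chi(L^i)\le C\chi(L)\qquad\text{and}\qquad\cG_{L^1}(t)\le C\big(1+\cG_L(t)\big),\quad t>0. \]
\end{theorem}
\begin{proof}
The functional of $L$ is the sum of the functionals $\cA_i$ of the $L^i$, and $\cA_i^hq_\fs\ge0$ for each $i$. Hence
\[ \sum_{i=1}^k\inf_{h,\fs}\cA_i^hq_\fs\le\inf_{h,\fs}\cC_L(h,\fs)\qquad\text{and}\qquad\cA_1^hq_\fs\le\cC_L(h,\fs). \]
Apply Theorem \ref{thm:main} to $L$, and its symmetric version to $L^1,\dots,L^k$.
\end{proof}

In discrete time this reads as follows. Let $\mu$ and $\mu'$ be probability measures on $G$ with a logarithmic moment. If $\mu$ is symmetric and $\mu\le K\mu'$, then $\lambda(\mu)\le CK\lambda(\mu')$. Symmetry cannot be dropped, as $\mu=\delta_g$ and $\mu'=\frac12(\delta_g+\delta_{g^{-1}})$ show for $g=\operatorname{diag}(2,1/2)$.

\subsection{Brownian equations with a small parameter}

\begin{theorem}\label{thm:smallnoise}
Let $A_0,\dots,A_k$ be real $d\times d$ matrices whose entries are semialgebraic functions of $\varepsilon>0$, for instance polynomials. Let $\chi(\varepsilon)=\lambda-\frac1d\tr A_0$ for the Stratonovich equation
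\[ dX_t=X_tA_0\,dt+\sum_{i=1}^kX_tA_i\circ dW^i_t, \]
driven by independent standard Brownian motions. Then for all small $\varepsilon$, either $\chi(\varepsilon)=0$, or $\chi(\varepsilon)$ lies between two positive multiples of $\varepsilon^p(\log(1/\varepsilon))^{-j}$, with fixed $p\in\mathbb Q$ and $j\in\{0,1\}$.
\end{theorem}
\begin{proof}
In this proof all constants may depend on the family. We use the following facts from \cite[Ch.~2]{BCR}. Infima of semialgebraic families are semialgebraic, and choices from them can be made semialgebraically. Near $0$, a semialgebraic function of $\varepsilon>0$ is continuous, and either vanishes or has the order of a rational power.

\emph{Reductions.} For small $\varepsilon$, choose semialgebraically a basis in which the $A_i$ are block triangular with irreducible diagonal blocks of constant sizes. The exponent $\lambda$ is the largest of the top exponents of the blocks \cite{FKif}. So $\chi=\max_j(\chi_j+a_j)$, where $\chi_j\ge0$ belongs to the $j$-th block and $a_j$ is the normalised trace of that block of $A_0$ minus $\frac1d\tr A_0$. The $a_j$ are semialgebraic and have weighted mean zero, so $\chi\asymp\sum_j(\chi_j+|a_j|)$. We may thus assume that $A=(A_0,\dots,A_k)$ is irreducible, traceless and continuous on some $(0,\varepsilon_1]$.

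Put $B_i=h^{-1}A_ih$. Then $\cA^hf=\partial_sf(e^{sB_0})+\frac12\sum_{i\ge1}\partial_s^2f(e^{sB_i})$ at $s=0$. In particular $\Gamma(\varepsilon)=\inf_h\cC_L(h,\emptyset)$ is semialgebraic, and $\chi\le C\Gamma$. If $\Gamma$ vanishes near $0$, we are done. Otherwise we rescale time so that $\Gamma=1$. It suffices to show that $\chi\ge c/\log(1/\varepsilon)$, and that $\chi\le C/\log(1/\varepsilon)$ whenever $\liminf_{\varepsilon\to0}\chi=0$.

For a scheme $\fs$, iterating \eqref{eq:regular} near $\Id$ gives $g=e^{N_1}e^{D_1}\cdots e^{N_m}e^{D_m}e^{S'}u$ with $u$ orthogonal. So $S(g)$ is a smooth function of $(N_l,D_l,S')$ that vanishes at the origin and does not depend on the scales. With $R=R(\fs)$, this yields
\begin{equation}\label{eq:crude}
1\le\cC_L(h,\emptyset)\le CR\,\cC_L(h,\fs).
\end{equation}

\emph{The lower bound.} By \eqref{eq:lyap} and \eqref{eq:crude}, it suffices to show that $\cC_L(h,\fs)\le1$ implies $R\le C\log(1/\varepsilon)$. We may assume $\fs\neq\emptyset$. Let $B_i^\circ$ be the part of $B_i$ outside the diagonal blocks of $Q_1$, and let $\Sym B_i$ be its symmetric part. We have
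\begin{align*}
\cA^h\ell^2&=\sum_{i\ge1}|\Sym B_i|^2,&\cA^hS&=\Sym B_0+O\Big(\sum_{i\ge1}|B_i|^2\Big),\\
\cA^h|N_1|^2&=\sum_{i\ge1}|B_i^\circ|^2,&\cA^hN_1&=B_0^\circ+O\Big(\sum_{i\ge1}|B_i||B_i^\circ|\Big).
\end{align*}
Since $|B_i|^2=2|\Sym B_i|^2-\tr A_i^2$, the first line and \eqref{eq:crude} give $|B|\le(R/\varepsilon)^C$. The second line then gives $|B^\circ|\le e^{-10R}(R/\varepsilon)^C$.

Let $w(s)$ be the infimum of $|B^\circ|$ over all tuples $B$ with $|B|\le s$ that are conjugate to $A(\varepsilon)$ for some $\varepsilon\in[1/s,\varepsilon_1]$. If $w(s)=0$, then normalising the conjugating matrices and passing to a limit gives $A(\varepsilon)h=hB$ with $h\neq0$ and $B^\circ=0$. The range of $h$ is invariant under $A(\varepsilon)$, so $h$ is invertible. But then $A(\varepsilon)$ is reducible, a contradiction. Thus $w$ is positive and semialgebraic, and $w(s)\ge s^{-C}$ for large $s$. It follows that $e^{10R}\le(R/\varepsilon)^C$, and so $R\le C\log(1/\varepsilon)$.

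\emph{The upper bound.} Suppose that $\chi\to0$ along a sequence $\varepsilon\to0$. By \eqref{eq:lyap} there are $(h,\fs)$ with cost tending to zero, and we may assume that their partitions are fixed. For these partitions define the semialgebraic functions
\[ v(\varepsilon,h)=\sum_l\cA^h|D_l|^2,\qquad E(\varepsilon,h)=\sum_l\big(\cA^h|N_l|^2+|\cA^hN_l|+|\cA^hD_l|\big)+\cA^h|S'|^2+|\cA^hS'|. \]
Along the sequence $E\to0$. Hence $B_i=D^{(i)}+K_i+o(1)$ for $i\ge1$, where $D^{(i)}$ is scalar on the blocks of the finest partition, $K_i$ is skew and block diagonal, and $v=\sum_i|D^{(i)}|^2$.

The matrix $D^{(i)}+K_i$ is normal. So its spectrum is within Hausdorff distance $o(1)$ of that of $B_i$, by the Bauer--Fike theorem and continuity of eigenvalues. The real parts of the eigenvalues of $B_i$ are bounded in modulus by $\inf_h|\Sym(h^{-1}A_ih)|\le\sqrt\Gamma=1$. Therefore $v$ is bounded along the sequence, say by $v_0$.

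The semialgebraic function $\varepsilon\mapsto\inf\{E(\varepsilon,h):v(\varepsilon,h)\le v_0\}$ thus tends to zero along a sequence. Consequently it is smaller than $\varepsilon^\beta$ for some $\beta>0$ and all small $\varepsilon$. Choosing all scales equal to $\frac\beta{40}\log(1/\varepsilon)$ gives a cost of at most $\varepsilon^{\beta/2}+C/\log(1/\varepsilon)$, and \eqref{eq:lyap} finishes the proof.
\end{proof}

\appendix
\section{Removing the drift for symmetric processes}\label{app}

\begin{proof}[Proof of the last assertion of Lemma \ref{lem:centre}]
The function $f_R(s)=\sqrt{R^2+s^2}-R$ satisfies $\psi_R/3\le f_R\le\psi_R$. Let $E(z)=\cA[f_R(\dist(z,gz))]$, so that $E(y)\to0$. Choose $0<\kappa\to0$ with $E(y)/\kappa\to0$, and let $z$ minimise $E(z)+\kappa\dist(y,z)^2/R^2$. Then $E(z)\to0$, $\dist(y,z)=o(R)$ and $|\nabla E(z)|=o(1/R)$. By symmetry,
\[ \nabla E(z)=-\cA\Big[\frac{\log_z(gz)+\log_z(g^{-1}z)}{\rho_R(z,gz)}\Big]=-2\cA\Big[\frac{\log_z(gz)}{\rho_R(z,gz)}\Big]. \]
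Since $s(1-R/\sqrt{R^2+s^2})\le f_R(s)$, we conclude that $|\cA[\log_z(gz)]|\le\frac R2|\nabla E(z)|+E(z)\to0$. This is (ii).
\end{proof}

\begin{proof}[Proof of \eqref{eq:corrector} in the symmetric case]
For regular $g$ let $\varrho=\varrho(g)$ be the operator $a\mapsto ga\bar g^{-1}$ on $\RR^{d\times d}$. Note that $\varrho(g^{-1})=\varrho(g)^{-1}$. Define an operator and a seminorm by
\[ \mathcal Ba=\cA[\varrho a],\qquad|a|_*^2=\cA|(1-\varrho)a|^2. \]
By assumption $|\Id|_*=o(e^{-10R})$. Symmetry and the identity $2-\varrho-\varrho^{-1}=(1-\varrho^{-1})(1-\varrho)$ give
\[ -2\skalar{\mathcal Ba,a'}=\cA\skalar{(1-\varrho)a,(1-\varrho)a'}+\cA\skalar{(1-\varrho)a,(\varrho-\varrho^{-T})a'}. \]
The logarithms of the singular values of $\varrho$ are bounded in modulus by $2\ell(\bar g)+|N|\le2R+1$. Hence $\norm{\varrho-\varrho^{-T}}\le Ce^{2R}(\ell(\bar g)+|N|)$, and $\cA|(\varrho-\varrho^{-T})a'|^2\le\kappa|a'|^2$ with $\kappa=Ce^{5R}$. By \eqref{eq:pos}, the Cauchy--Schwarz inequality holds for $\cA$ on functions that vanish at $\Id$. For every matrix $v$ it gives
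\[ \skalar{(\kappa-\mathcal B)v,v}\ge\tfrac14\big(|v|_*^2+\kappa|v|^2\big),\qquad|\skalar{\mathcal B\Id,v}|\le\tfrac12|\Id|_*\big(|v|_*+\sqrt\kappa\,|v|\big). \]
So $v=(\kappa-\mathcal B)^{-1}\mathcal B\Id$ exists and satisfies $|v|_*+\sqrt\kappa\,|v|\le4|\Id|_*$. For $a=\Id+v$ we obtain $a\to\Id$, $|a|_*=o(e^{-10R})$ and $|\mathcal Ba|=\kappa|v|=o(e^{-7R})$. This proves \eqref{eq:corrector}.
\end{proof}

\end{document}
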